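# Identification of structural vector autoregressive models with correlated innovations via zero restrictions on direct and total effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge about a structural vector autoregressive (SVAR) model may say that a direct effect (a coefficient) is zero, or that a total effect (an impulse response) is zero. With correlated innovations, the first restriction is linear in the structural matrix and the second is linear in its inverse. We study when a mixture of the two identifies the model. For just-identified models, we give a sharp counting rule that decides whether the Jacobian rank condition guarantees global identification. The guarantee always holds in recursive models with at most three variables. With $k$ variables, however, there can be $2^{k^2/16-O(k\log k)}$ isolated, observationally equivalent structures. We then allow arbitrary zeros on the direct effects and any number of restrictions. Under a separation assumption on the total effects, we obtain a necessary and sufficient condition for generic global identification that can be checked by linear algebra. An asymptotically normal estimator and worked examples are also given.

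## 1 Introduction

SVAR models describe the contemporaneous and lagged causal relations among $k$ time series. We consider

$$Y_t=\mu+A_0Y_t+\sum_{s=1}^pA_sY_{t-s}+v_t, \tag{1.1}$$

where the components of $v_t$ may be correlated, for instance because of unobserved confounders. Put $P=I_k-A_0$ and $Q=P^{-1}$. The data determine the reduced-form coefficients $B_s=QA_s$ and their moving average coefficients $\Psi_h$, but not $P$.

Shimokawa and Fujimori (2025) take $A_0$ strictly lower triangular and assume that $k$ known columns of $(\mu,A_1,\dots,A_p)$ form a non-singular upper-triangular matrix. They then recover $Q$ by an LU decomposition. They also interpret the entries of $A_s$ as direct effects and those of $\Theta_h=\Psi_hQ$ as total effects, but use only direct effects for identification. Economic theory often concerns total effects, as with the long-run neutrality of Blanchard and Quah (1989). This leads to our question: *which zeros on direct effects can be traded for zeros on total effects?*

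Two established theories are close to this question. If only direct effects are restricted, the equations for $P$ are linear, and the rank condition of Koopmans, Rubin and Leipnik (1950) settles global identification. If the innovations are uncorrelated, the unknown is an orthogonal matrix, whose inverse is its transpose, so the two kinds of zeros have the same form. For that case, Rubio-Ramírez, Waggoner and Zha (2010) give a counting rule for exact identification. Kocięcki (2013) refines their conditions, and Bacchiocchi and Kitagawa (2020) study models that are only locally identified. Other zero restrictions on covariances are treated by Hausman and Taylor (1983), Hausman, Newey and Taylor (1987) and Wegge (1996).

Neither theory covers mixed zeros with an unrestricted covariance matrix. The Jacobian conditions for nonlinear restrictions (Fisher, 1959; Rothenberg, 1971) apply, but they are local. We know of no earlier global characterization.

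We prove two. Theorem 3.1 depends only on the number of zeros in each equation and in the responses to each innovation. It shows that failures of uniqueness are caused by mediating variables. Theorem 3.4 takes the positions of the zeros into account and allows overidentification.

Section 2 sets up the model and gives a motivational example. Section 3 states the results, Section 4 applies them to small systems, and Section 5 contains the proofs. The published results used in the proofs are stated in the Appendix.

## 2 SVAR models with mixed zero restrictions

### 2.1 Model setup and a motivational example

In (1.1), $A_0$ has zero diagonal and $P$ is non-singular. The innovations are i.i.d. with mean zero and positive definite covariance, and their law is otherwise unrestricted. We assume stability: $\det(I_k-\sum_sB_sz^s)\ne0$ for $|z|\le1$. The model is *recursive* if $A_0$ is required to be lower triangular. Set

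$$\Psi_0=I_k,\qquad \Psi_h=\sum_{s=1}^{\min(h,p)}B_s\Psi_{h-s},\qquad \Psi_\infty=\Big(I_k-\sum_sB_s\Big)^{-1},\qquad\Theta_h=\Psi_hQ .$$

Thus $\Theta_\infty$ contains the cumulative long-run effects.

A *direct zero* sets to zero an off-diagonal entry of $A_0$ or an entry of $A_1,\dots,A_p$. A *total zero* does the same for an entry of some $\Theta_h$, $0\le h\le\infty$. A *structure* is a model (1.1) satisfying a given finite list of zeros. It is *globally identified* if no other structure is equivalent to it, that is, gives the same law of $\{Y_t\}$.

**Example 2.1.** Take a recursive model with $k=4$ and $p=2$. Impose direct zeros at positions $(2,1),(3,2),(4,3),(4,4)$ of $A_2$, and total zeros at positions $(1,1),(2,2)$ of $\Theta_1$. This makes six zeros, as in the LU method. Let

$$B_1=\frac15\begin{pmatrix}0&0&0&1\\0&0&1&1\\0&0&0&0\\0&0&0&0\end{pmatrix},\qquad B_2=\frac15\begin{pmatrix}1&1&1&0\\0&-1&0&1\\0&0&-1&0\\0&0&0&0\end{pmatrix}.$$

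The absolute row sums of $(B_1,B_2)$ are below one, so the model is stable. The zeros of $A_2=PB_2$ give

$$P=\begin{pmatrix}1&0&0&0\\0&1&0&0\\x&x&1&0\\y&0&y&1\end{pmatrix},$$

and the zeros of $\Theta_1=B_1P^{-1}$ become $y(x-1)=x(y-1)=0$. The roots are $(0,0)$ and $(1,1)$. Hence a structure with no simultaneous effects is equivalent to one with four. Both roots have a non-singular Jacobian, so there are two structures for every nearby reduced form.

### 2.2 Equivalent structures and separated zeros

An equivalent model is obtained by multiplying $(P,\mu,A_1,\dots,A_p,v_t)$ on the left by a non-singular matrix $N$. This changes $\Theta_h$ to $\Theta_hN^{-1}$. Let $e_1,\dots,e_k$ be the unit vectors. A direct zero in row $i$ and a total zero in column $j$ are preserved if, respectively,

$$e_i^\top Na=0,\qquad \theta^\top N^{-1}e_j=0. \tag{2.1}$$

Here $a$ is the column of $P$ or $A_s$ containing the zero, and $\theta^\top$ is the row of $\Theta_h$ containing it. In particular, $a_i=0$ and $\theta_j=0$.

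A *solution* is a non-singular $N$ satisfying all equations (2.1), taken up to rescaling of its rows. Equivalent structures correspond one-to-one to solutions for which $NP$ has no zero on its diagonal. This last requirement is automatic near $I_k$ and in recursive models.

A solution is *regular* if the differential of (2.1) vanishes only in the directions of row rescaling. The *rank condition* says that $I_k$ is regular, that is, the equations

$$e_i^\top Xa=0,\qquad\theta^\top Xe_j=0 \tag{2.2}$$

force $X$ to be diagonal.

Some of our results need the vectors $\theta$ to vary freely.

**Assumption 2.2 (separation).**

1. The set $\mathcal H$ of horizons carrying total zeros is contained in $\{1,\dots,p\}$ or in $\{1,\dots,p-1,\infty\}$.
2. For $h\in\mathcal H$, the matrix $A_h$ carries no direct zero. Here $A_\infty$ means $A_p$.
3. Each row of each $\Theta_h$ carries at most one zero.

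Let $C$ be the matrix formed by $P$ and the lag matrices other than $A_h$, $h\in\mathcal H$, placed side by side.

**Lemma 2.3.** *Under Assumption 2.2, the unrestricted entries of $C$ and of $\Theta_h$, $h\in\mathcal H$, are free coordinates for the coefficients, and stable structures form an open set in these coordinates. Suppose that, on a nonempty open set of coordinates, stable or not, there are at least $\nu$ solutions for which $NP$ has no zero on its diagonal. Then the same holds on a nonempty open set of stable structures.*

A property is *generic* if it holds outside a proper algebraic subset of the coordinate space.

## 3 Identification and estimation

### 3.1 A counting rule for just-identified models

Let $\mathcal E$ be a set of off-diagonal positions, called *cells*, and require $A_0$ to vanish outside $\mathcal E$. We assume that $\mathcal E$ is transitive: if $(i,m),(m,j)\in\mathcal E$ and $i\ne j$, then $(i,j)\in\mathcal E$. Such an $m$ is a *mediator* of $(i,j)$. Recursive, block-recursive and fully simultaneous models all have this form.

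Impose $|\mathcal E|$ further zeros, with $d_i$ direct zeros in row $i$ and $c_j$ total zeros in column $j$. An *allocation* gives every cell either to its row or to its column, so that row $i$ receives $d_i$ cells and column $j$ receives $c_j$. This resembles the assignment of covariance restrictions to equations in Hausman, Newey and Taylor (1987). A cell is *movable* if two allocations give it different owners. Consider the following condition on the counts.

**(M)** For every movable cell $(i,j)$ and each of its mediators $m$, either $(m,j)$ goes to row $m$ in all allocations, or $(i,m)$ goes to column $m$ in all allocations.

Informally, either the equation of the mediator or the responses to its innovation must be determined beforehand.

We call the zeros *doubly separated* if Assumption 2.2 holds and the further direct zeros lie in distinct columns of $(A_1,\dots,A_p)$. Any counts can be realized in this way when $p$ is large enough.

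**Theorem 3.1.**

1. *If there is no allocation, the rank condition fails at every structure.*
2. *If there is an allocation and (M) holds, then, wherever the zeros are placed, every structure satisfying the rank condition is globally identified.*
3. *If there is an allocation and the zeros are doubly separated, the rank condition holds generically. If in addition (M) fails, there is a nonempty open set of structures none of which is globally identified.*

Thus doubly separated zeros give generic global identification if and only if an allocation exists and (M) holds. Part 2 needs no separation. It includes the LU method, for which $d_i=i-1$, $c_j=0$ and no cell is movable.

The next result shows how large the ambiguity can be.

**Proposition 3.2.** *In the setting of Theorem 3.1, the number of regular solutions is at most the number of allocations, and hence at most $2^{|\mathcal E|}$. In the recursive model with $k=4n-1$, there are counts such that, for any doubly separated placement, a nonempty open set of structures has at least*

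$$2^{n^2}/(n+1)^{2n}=2^{k^2/16-O(k\log k)}$$

*regular solutions.*

### 3.2 Arbitrary zeros on direct effects

We now assume only Assumption 2.2. The direct zeros may share columns, the pattern of $A_0$ need not be transitive, and the number of zeros is arbitrary. Let $c_j$ again be the number of total zeros in column $j$, and put $c(J)=\sum_{j\in J}c_j$.

For $J\subset[k]=\{1,\dots,k\}$, define the linear space

$$\mathcal R_C(J)=\{X\in\mathbb R^{k\times k}:\ XC\text{ has all the direct zeros},\ Xe_j\in\mathbb Re_j\text{ for }j\in J\}.$$

It contains the diagonal matrices. Let $\delta(J)=\dim\mathcal R_C(J)-k$ for generic $C$. This is the number of unknowns left by the direct zeros once the responses to the innovations in $J$ are known up to scale. The *order condition* is

$$\delta(J)\le c([k]\setminus J)\qquad\text{for all }J\subset[k]. \tag{3.1}$$

Call $J$ *tight* if equality holds. The set $[k]$ is always tight. When (3.1) holds, fix a chain of tight sets

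$$J_0\subsetneq J_1\subsetneq\dots\subsetneq J_r=[k]$$

to which no other tight set can be added.

**Definition 3.3.** Step $s\in\{1,\dots,r\}$ is *flat* if, for generic $C$ and generic $X\in\mathcal R_C(J_{s-1})$, there is $W\in\mathcal R_C(J_{s-1})$ such that

$$(X^2-W)e_j\in\operatorname{span}(e_j,Xe_j)\qquad\text{for all }j\in J_s\setminus J_{s-1}. \tag{3.2}$$

**Theorem 3.4.** *Suppose that Assumption 2.2 holds.*

1. *If (3.1) fails, a generic structure has a continuum of equivalent structures.*
2. *If (3.1) holds, a generic structure satisfies the rank condition and has finitely many equivalent structures. If moreover every step is flat, it is globally identified.*
3. *If (3.1) holds and some step is not flat, there is a nonempty open set of structures none of which is globally identified.*

In particular, the outcome does not depend on the chain. Since (3.2) is linear in $W$, ranks computed at randomly drawn $C$ and $X$ decide generic global identification with probability one. If all inequalities (3.1) with $J\neq[k]$ are strict, there are no steps to check.

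**Remark 3.5.** Without Assumption 2.2, we have the sufficient condition in Theorem 3.1(2), but no characterization. Also, the negative results concern an open set of structures and do not exclude identification elsewhere.

### 3.3 Estimation

Let $b=\operatorname{vec}(B_1,\dots,B_p)$, with true value $b_*$ and least squares estimator $\hat b_T$. With finite fourth moments, $\sqrt T(\hat b_T-b_*)\to^dN(0,\Sigma_b)$ (Lütkepohl, 2005). In the setting of Section 3.1, let $\alpha$ collect the entries of $A_0$ on $\mathcal E$. Let $F(\alpha,b)$ collect the $|\mathcal E|$ further restricted entries.

**Corollary 3.6.** *Suppose that (M) holds and that the true structure satisfies the rank condition. With probability tending to one, $F(\alpha,\hat b_T)=0$ has exactly one root $\hat\alpha_T$ with non-singular $P$. Moreover,*

$$\sqrt T(\hat\alpha_T-\alpha_*)\to^dN(0,D\Sigma_bD^\top),\qquad D=-(\partial_\alpha F)^{-1}\partial_bF\big|_{(\alpha_*,b_*)}.$$

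The plug-in estimators of $A_s$ and $\Theta_h$ are then asymptotically normal by the delta method.

## 4 Worked examples

### 4.1 Three variables

In a recursive model with $k\le3$, the graph joining each row to the columns of its cells has no cycle. Hence no cell is movable, and any three zeros satisfying the rank condition identify a three-variable model globally.

The application in Shimokawa and Fujimori (2025) uses unemployment growth, inflation and the change in the policy rate. The estimated $A_4$ has zeros at $(2,3)$, $(3,3)$ and $(3,1)$. One may replace the last of these by $(\Theta_\infty)_{12}=0$, which says that inflation has no long-run effect on the level of unemployment. Provided the denominators are nonzero, the unique structure is then given by

$$Qe_1=\frac{B_4e_3}{(B_4)_{13}},\qquad Q_{32}=-\frac{(\Psi_\infty)_{12}}{(\Psi_\infty)_{13}}.$$

### 4.2 Four variables

In a recursive model with $k=4$, the only cycle consists of the cells $(3,1),(3,2),(4,2),(4,1)$. The 64 ways of choosing owners give 60 count vectors. Of these, 56 have a single allocation and so satisfy (M). The other four have two allocations each.

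| $(d_2,d_3,d_4)$ | $(c_1,c_2,c_3)$ | Owner of $(2,1)$ | Owner of $(4,3)$ | (M) |
|---|---|---|---|---|
| $(1,1,1)$ | $(1,1,1)$ | row | column | holds |
| $(1,1,2)$ | $(1,1,0)$ | row | row | fails |
| $(0,1,1)$ | $(2,1,1)$ | column | column | fails |
| $(0,1,2)$ | $(2,1,0)$ | column | row | fails |

The second line is Example 2.1. In the first line, doubly separated zeros identify the model although two equations and two responses must be found simultaneously. This differs from the rule of Rubio-Ramírez, Waggoner and Zha (2010), whose exactly identified models are solved one shock at a time.

Positions can matter as well. In the third line, keep Assumption 2.2 but put both direct zeros in one column $a=(a_1,a_2,0,0)^\top$ of a lag matrix. Then $\mathcal R_C(\emptyset)$ consists of the lower-triangular $X$ for which $(X_{31},X_{32})$ and $(X_{41},X_{42})$ are multiples of $(a_2,-a_1)$. The order condition holds, and we may use the chain $\emptyset\subset\{4\}\subset\{3,4\}\subset[4]$. The first two steps are flat with $W=0$.

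For the last step, we may take $X$ with zero diagonal, since adding a diagonal $D$ to $X$ only adds $DX$ to $W$. With $\lambda=-X_{21}a_1/a_2$, we find

$$X^2e_2=0,\qquad X^2e_1=\lambda(Xe_1-X_{21}e_2).$$

Thus $W=-\lambda X_{21}e_2e_1^\top$ satisfies (3.2), and the model is generically globally identified. Moving one of the two zeros to another column of the same lag matrix destroys this property, by Theorem 3.1(3).

## 5 Proofs

Write $K=N^{-1}$. We call row $i$ *trivial* if $e_i^\top N\in\mathbb Re_i^\top$, and column $j$ *trivial* if $Ne_j\in\mathbb Re_j$. Each property holds for $N$ if and only if it holds for $K$. When the denominators are nonzero, put

$$u_{ij}=N_{ij}/N_{ii},\qquad z_{ij}=-K_{ij}/K_{jj}\qquad(i\ne j). \tag{5.1}$$

A direct zero is a homogeneous linear equation in one row of $u$. A total zero is such an equation in one column of $z$.

**Proof of Lemma 2.3.** We have

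$$\Theta_h=QA_hQ+\sum_{s<h}QA_s\Theta_{h-s}\quad(1\le h\le p),\qquad \Theta_\infty^{-1}=P-\sum_{s=1}^pA_s.$$

When $P$ and, if it is used, $\Theta_\infty$ are non-singular, these equations determine the missing lag matrices successively and continuously. This proves the first assertion.

Multiply all coordinate matrices except $P$ and $\Theta_\infty$ by $\varepsilon\ne0$. If $\infty\in\mathcal H$, also replace $\Theta_\infty$ by $D\Theta_\infty$, with $D$ diagonal and non-singular. These maps are homeomorphisms of the coordinate space and do not change the solutions of (2.1). It suffices to show that they take some point of the given open set to a stable one.

If $\infty\notin\mathcal H$, every $B_s$ tends to zero with $\varepsilon$, which gives stability. Otherwise $B_s\to0$ for $s<p$ and $B_p\to I_k-(D\Theta_\infty P)^{-1}$. Start from a point at which $\Theta_\infty P$ has nonzero leading principal minors. By (A3) and a scalar rescaling, choose $D$ so that all eigenvalues of $D\Theta_\infty P$ are real and greater than one. The limit of $B_p$ then has its eigenvalues in $(0,1)$, which again gives stability for small $\varepsilon$. ∎

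**Proof of Theorem 3.1.** By transitivity, the matrices supported on $\mathcal E$ and the diagonal form an algebra, which contains $P$ and $P^{-1}$. The zeros of $A_0$ outside $\mathcal E$ therefore say exactly that $N$, and hence $K$, lies in this algebra.

The remaining forms (2.2) define a square matrix $\mathbf J$, with rows indexed by the further zeros and columns by the cells. The rank condition is $\det\mathbf J\ne0$. Call the $k$ rows and $k$ columns of the model *lines*. The form belonging to a zero involves only cells on its line. Thus a nonzero term of $\det\mathbf J$ gives an allocation, which proves part 1.

Fix an allocation. Form a directed graph on the lines, in which each cell is an arc from its owner to its other line. The arcs on which another allocation differs have equal in-degree and out-degree at each vertex. Conversely, reversing a directed cycle gives an allocation. Hence a cell is movable exactly when it lies inside a strongly connected component.

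*Part 2.* Order the components so that arcs between them point forward. Then $\mathbf J$ is block triangular. Its diagonal block $\mathbf J_S$ for a component $S$ pairs the zeros on the lines of $S$ with the cells owned by those lines. This block is square, hence non-singular.

Let $N$ be a solution, and suppose that all lines before $S$ are trivial. Then $N$ and $K$ vanish on the cells owned by those lines. We show that the lines of $S$ are trivial.

If $S$ is a single row, the entries of $N$ on its own cells lie in $\ker\mathbf J_S$, so they vanish. A single column is treated in the same way using $K$.

Otherwise, let $(i,j)$ be an arc inside $S$. By (M), each mediator $m$ has its row or its column before $S$. Thus $N_{im}K_{mj}=0$, and $(NK)_{ij}=0$ becomes

$$N_{ii}K_{ij}+N_{ij}K_{jj}=0. \tag{5.2}$$

Next, let row $i$ belong to $S$, and suppose $(i,m),(m,i)\in\mathcal E$. Row $i$ has at least two arcs inside $S$, so it has one, $(i,j)$, with $j\ne m$. By transitivity, $m$ is a mediator of $(i,j)$. Hence row or column $m$ is trivial, and $N_{im}K_{mi}=0$. It follows that $N_{ii}K_{ii}=1$. Symmetrically, $N_{jj}K_{jj}=1$ for each column $j$ in $S$.

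Therefore $u$ is defined on the rows of $S$ and $z$ on its columns. By (5.2), they agree on the arcs inside $S$. Together they give a vector in $\ker\mathbf J_S$, so they vanish. By induction, $N$ is diagonal.

*Part 3.* For a cell $f$ on a line $\ell$, write $x^\ell_f=u_f$ if $\ell$ is a row, and $x_f^\ell=z_f$ if it is a column. Take $P=I_k$. By double separation, the zeros on $\ell$ can be made arbitrary linear forms in the $x_f^\ell$. Index these forms $g_f$ by the cells that $\ell$ owns. The choice $g_f=x_f^\ell$ makes $\mathbf J$ the identity, so the rank condition is generic.

Suppose that (M) fails at $f_0=(i,j)$ and $m$. Let $S$ be the component containing the arc $f_0$, and let $\mathcal F$ be the set of cells owned by its lines. The cell $(m,j)$ is either owned by column $j$ or movable, so it lies in $\mathcal F$. Likewise $(i,m)\in\mathcal F$.

Take a simple directed cycle $\Gamma$ through $f_0$. Give each $\ell\in S$ an incoming arc $\pi(\ell)$ inside $S$, taken from $\Gamma$ when $\ell$ is on $\Gamma$. By strong connectivity, we can arrange that following these arcs backward always leads to $\Gamma$. Let $X$ be a matrix with support exactly $\mathcal F$. For $f$ owned by $\ell$, set

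$$g_f=\frac{x_f^\ell}{X_f}-\frac{x^\ell_{\pi(\ell)}}{X_{\pi(\ell)}}\quad(f\in\mathcal F),\qquad g_f=x_f^\ell\quad(f\notin\mathcal F).$$

Normalize $N=I_k+U$, where $U$ has zero diagonal. Then

$$u_f=U_f,\qquad z_f=U_f-(U^2)_f+O(\|U\|^3).$$

Omit $g_{f_0}$. The linear parts of the other $|\mathcal E|-1$ equations say that $U$ vanishes outside $\mathcal F$ and that $U_f/X_f$ is constant on $\mathcal F$. These equations therefore define a smooth curve $U=tX+O(t^2)$.

In $\sum_{f\in\Gamma}g_f$, each arc of $\Gamma$ occurs once through each of its lines, with opposite signs. Hence, on the curve,

$$g_{f_0}=\sum_{f\in\Gamma}\pm\frac{u_f-z_f}{X_f}=\kappa t^2+O(t^3),\qquad\kappa=\sum_{f\in\Gamma}\pm\frac{(X^2)_f}{X_f}.$$

The Laurent monomials in $\kappa$ are distinct, and $X_{im}X_{mj}/X_{ij}$ is among them. We can thus choose $X$ with $\kappa\ne0$.

Replace $g_{f_0}$ by $g_{f_0}-\varepsilon x^\ell_{f_0}/X_{f_0}$, where $\ell$ owns $f_0$. On the curve this equals $t\{\kappa t-\varepsilon+O(t^2+|\varepsilon t|)\}$. For small $\varepsilon\ne0$, it has a simple root $t=\varepsilon/\kappa+O(\varepsilon^2)$. We obtain a regular solution near $I_k$ and different from it. Since the system is square, this solution persists under small changes of the coordinates. Lemma 2.3 completes the proof. ∎

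**Proof of Proposition 3.2.** If the equations on one line are linearly dependent, there is no regular solution. Otherwise the row of $N$ or column of $K$ belonging to a line $\ell$ ranges over a projective space. Its dimension $n_\ell$ is the number of cells on $\ell$ minus the number of further zeros on $\ell$. Regular solutions are isolated roots of the bilinear equations $(NK)_f=0$, $f\in\mathcal E$. By (A4), their number is at most the number of ways to give $n_\ell$ cells to each $\ell$. Exchanging all owners identifies these with the allocations.

For the lower bound, choose $r_i,s_j\in\{0,\dots,n\}$ to maximize the number $\nu$ of $n\times n$ zero-one matrices with $r_i$ ones in row $i$ and $s_j$ zeros in column $j$. Then $\nu\ge2^{n^2}/(n+1)^{2n}$ and $\sum r_i+\sum s_j=n^2$.

Split the variables into consecutive groups of sizes $n$, $2n-1$ and $n$, and normalize $N$ to have unit diagonal. Require the first two diagonal blocks of $N$ and the last diagonal block of $K$ to be identities. Require the lower-left blocks of both matrices to vanish. This gives

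$$N=\begin{pmatrix}I&0&0\\-V&I&0\\0&U&I\end{pmatrix},\qquad K=\begin{pmatrix}I&0&0\\V&I&0\\-UV&-U&I\end{pmatrix},\qquad UV=0.$$

Number the middle group by $m=2,\dots,2n$. Further confine the rows of $U$ and the columns of $V$ to the affine spaces

$$U_{im}=\varepsilon^{m^2-2im}\alpha_{im}(x_i),\qquad V_{mj}=\varepsilon^{-2jm}\beta_{mj}(y_j),$$

where $\alpha_{im}$ and $\beta_{mj}$ are generic real affine functions of $x_i\in\mathbb R^{r_i}$ and $y_j\in\mathbb R^{s_j}$. Weights that isolate one term in each inner product are used in a similar way by Conca and Welker (2019). In total we have imposed $k(k-1)/2$ linear conditions on rows of $N$ and columns of $K$.

The equation $(UV)_{ij}=0$ reads

$$\sum_m\varepsilon^{(m-i-j)^2}\alpha_{im}(x_i)\beta_{mj}(y_j)=0.$$

At $\varepsilon=0$ it becomes $\alpha_{i,i+j}(x_i)\beta_{i+j,j}(y_j)=0$. Each of the $\nu$ matrices gives a different simple real root: set the first factor to zero at its ones and the second at its zeros. These roots persist for small $\varepsilon>0$.

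Finally, let $N_0$ be one of the roots and substitute $N=N'N_0$. The equations for $N'$ have the form (2.1), with $a_i=\theta_j=0$. Their $\nu$ regular solutions persist under perturbation, and Lemma 2.3 applies. ∎

**Proof of Theorem 3.4.** Rescaling the rows of $C$ conjugates $\mathcal R_C(J)$ by a diagonal matrix and affects neither its dimension nor the solvability of (3.2). We may therefore let the diagonal of $P$ vary. Take $C$ in the generic open set on which all $\dim\mathcal R_C(J)$ are minimal. We drop the subscript $C$ where possible, and write $\mathcal N(J)$ for the non-singular elements of $\mathcal R(J)$. Every $N\in\mathcal N(J)$ satisfies the direct zeros and the total zeros of the columns in $J$.

*Step 1: a dimension count.* For $G$ disjoint from $J$, define

$$\phi_G(N)=(\mathbb RN^{-1}e_j)_{j\in G},\qquad N\in\mathcal N(J).$$

We have $\mathcal R_{NC}(J)=\mathcal R_C(J)N^{-1}$. The derivative of $\phi_G$ at $N$ in a direction $XN$ vanishes exactly when $X\in\mathcal R_{NC}(J\cup G)$. Thus $\phi_G$ has rank at most $\delta(J)-\delta(J\cup G)$ everywhere, with equality near $I_k$. Its image is a semialgebraic set of that dimension.

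Consider the points of the image at which no column in $G$ is trivial and all total zeros of $G$ hold. For a given point with no trivial column, these zeros impose $c(G)$ independent linear conditions on the vectors $\theta$. Counting the dimension of the set of pairs (point, $\theta$), we obtain:

**(D)** For generic $\theta$, there is no such point if $\delta(J)-\delta(J\cup G)<c(G)$, and there are finitely many if equality holds.

The exceptional pairs $(C,\theta)$ form a semialgebraic null set, so (D) holds for generic structures.

*Step 2: the order condition.* Let $L_j$ be the space of forms $X\mapsto\theta^\top Xe_j$ on $\mathcal R(J)$, with $\theta_j=0$. Then

$$\dim\sum_{j\in G}L_j=\delta(J)-\delta(J\cup G). \tag{5.3}$$

Let $J$ maximize $\delta(J)-c([k]\setminus J)$. Then (5.3) is at least $c(G)$ for every $G$ disjoint from $J$. By (A1), the forms of the total zeros outside $J$ are generically independent on $\mathcal R(J)$. If the maximum is positive, the solutions in $\mathcal N(J)$ near $I_k$ form a manifold of dimension greater than $k$. This proves part 1.

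From now on, assume (3.1). Applying (A1) with $J=\emptyset$ gives the rank condition. Applying (D) with $J$ the set of trivial columns of a solution, and $G=[k]\setminus J$, gives finiteness.

The maximizers above are now the tight sets. For a step $J=J_{s-1}$, $G=J_s\setminus J$, the $c(G)$ forms of $G$ are therefore generically independent on $\mathcal R(J)$. They vanish on $\mathcal R(J_s)$, which has codimension $c(G)$. Hence

$$\text{their common kernel in }\mathcal R(J)\text{ is }\mathcal R(J_s). \tag{5.4}$$

By maximality of the chain,

$$\delta(J)-\delta(J\cup G')\ge c(G')+1\qquad(\emptyset\ne G'\subsetneq G). \tag{5.5}$$

If $c(G)=0$, then $\mathcal R(J)=\mathcal R(J_s)$. Such a step is flat and can be ignored below. If $c(G)>0$, then $L_j\ne0$ and $c_j\ge1$ for every $j\in G$. This is clear for $|G|=1$, and otherwise follows from (5.5) with $G'=\{j\}$ and $G'=G\setminus\{j\}$.

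For a $k\times k$ matrix $M$, let $\langle M\rangle$ denote its columns in $G$, with the entries $(j,j)$ set to zero. All columns of $\langle X\rangle$ are nonzero for generic $X\in\mathcal R(J)$.

Condition (3.2) is a linear system whose coefficients depend rationally on $(C,X)$. It is thus either generically solvable or generically unsolvable. In the first case, it has a smooth solution $W(C,X)$ near each generic pair.

*Step 3: a consequence of flatness.* Suppose that the step is flat. We claim that for generic $C$ and **every** $M\in\mathcal N(J)$,

$$\langle M^{-1}\rangle D\in\langle\mathcal R(J)\rangle\quad\text{for some nonzero diagonal matrix }D. \tag{5.6}$$

For $X$ in a small generic open set, solve the following differential equation in $\mathcal R(J)$:

$$\ddot M=2W(MC,\dot MM^{-1})M,\qquad M(0)=I_k,\quad\dot M(0)=X.$$

Put $X_t=\dot MM^{-1}$, $W_t=W(MC,X_t)$ and $y=M^{-1}e_j$ for $j\in G$. Then

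$$\dot y=-M^{-1}X_te_j,\qquad\ddot y=2M^{-1}(X_t^2-W_t)e_j\in\operatorname{span}(y,\dot y).$$

The vectors $y$ and $\dot y$ are independent for small $t$, so the plane they span is constant. Hence $y(t)\in\operatorname{span}(e_j,Xe_j)$. For small $t\ne0$, each column of $\langle M(t)^{-1}\rangle$ is therefore a nonzero multiple of the same column of $\langle X\rangle$. This gives (5.6) at $M(t)$.

The map $X\mapsto M(t)$ has derivative $t\,\mathrm{Id}+O(t^2)$, so (5.6) holds on an open subset of $\mathcal R(J)$. Now (5.6) says that the linear map $D\mapsto\langle M^{-1}\rangle D$, taken modulo $\langle\mathcal R(J)\rangle$, is not injective. This is the vanishing of minors that are rational in $M$. They vanish on an open set, hence on all of $\mathcal N(J)$.

*Step 4: uniqueness.* Suppose that all steps are flat, and let $N$ be a solution at a generic structure. Let $J'$ be the set of its trivial columns in $J_0$. If $J'\ne J_0$, then $J'$ is not tight, so $\delta(J')-\delta(J_0)<c(J_0\setminus J')$. This contradicts (D). Thus $N\in\mathcal N(J_0)$.

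Suppose inductively that $N\in\mathcal N(J_{s-1})$. By the same argument, either all columns in $G=J_s\setminus J_{s-1}$ are trivial or none is. In the latter case, (5.6) gives $X\in\mathcal R(J_{s-1})$ with

$$\langle X\rangle=\langle N^{-1}\rangle D\ne0.$$

For each total zero in a column $j\in G$, we have $\theta_j=0$ and $\theta^\top N^{-1}e_j=0$, so $\theta^\top Xe_j=0$. By (5.4), $\langle X\rangle=0$, a contradiction. Hence $N\in\mathcal N(J_s)$. Eventually $N$ is diagonal, which proves part 2.

*Step 5: a second solution.* Suppose that step $s$ is not flat, and put $n=c(G)$. Fix generic $C$ and $X$ for which (3.2) has no solution. Let $H$ be the hyperplane of forms on $\mathcal R(J)$ that vanish at $X$. By (A2), (5.3) and (5.5),

$$\dim\sum_{j\in G'}(L_j\cap H)\ge\min\{c(G'),n-1\}\qquad(G'\subset G).$$

By (A1), we can choose the $n$ vectors $\theta$ of $G$ so that their forms vanish at $X$ and any $n-1$ of these forms are independent.

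In the coordinates $z$ of (5.1), $\phi_G$ is a submersion from a neighborhood of $I_k$ onto an $n$-dimensional manifold $\mathcal V$ through $0$. Its derivative sends $X$ to $\xi=\langle X\rangle$. For $l\in G$, omit one equation of column $l$. The remaining $n-1$ equations cut out a smooth curve in $\mathcal V$,

$$\gamma^l(t)=t\xi+t^2\eta^l+O(t^3).$$

Using subscripts for columns, we claim that $\eta^l_l\notin\mathbb R\xi_l$ for some $l$. Suppose not. The equations are linear in $z$ and vanish at $\xi$, so every $\eta^l$ satisfies all $n$ of them. The curves have the same velocity, so $\eta^l-\eta^j$ is tangent to $\mathcal V$. As it satisfies the equations, it is a multiple of $\xi$. Therefore $\eta^l_j\in\mathbb R\xi_j$ for all $l,j\in G$.

Lift one curve $\gamma^l$ to $M(t)=I_k+tX+t^2W+O(t^3)$ in $\mathcal N(J)$. Expanding $M(t)^{-1}$ gives

$$\eta_j^l=X_{jj}\xi_j-\langle X^2-W\rangle_j.$$

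Thus $W$ solves (3.2). This contradiction proves the claim.

For such an $l$, choose $\theta',\theta''$ with zero $l$-th entries that are dual to the independent vectors $\eta_l^l,\xi_l$. Replace the omitted vector by $\theta'-\varepsilon\theta''$. On $\gamma^l$, the new equation is

$$t\{t-\varepsilon+O(t^2)\}=0.$$

For small $\varepsilon\ne0$, it has a simple nonzero root near $\varepsilon$.

It remains to satisfy the total zeros outside $J_s$. Fix their vectors generically, before choosing $\varepsilon$. By Step 2, they give $\delta(J_s)$ independent forms on $\mathcal R(J_s)=\ker d\phi_G$. Their solution set near $I_k$, modulo row rescaling, is therefore mapped by $\phi_G$ diffeomorphically onto a neighborhood of $0$ in $\mathcal V$.

The root thus lifts to a non-diagonal solution near $I_k$. It is a simple root of the square system formed by the total zeros outside $J$, on $\mathcal N(J)$ modulo row rescaling. Since $\mathcal R_C(J)$ varies smoothly with $C$, it persists under small changes of $(C,\theta)$. Lemma 2.3 gives part 3. ∎

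**Proof of Corollary 3.6.** Write a variation of $P$ as $XP$, where $XP$ has zero diagonal. If $\partial_\alpha F$ annihilates it, the rank condition makes $X$ diagonal, and hence zero. So $\partial_\alpha F$ is non-singular. For $b$ near $b_*$, the implicit function theorem gives a smooth root $\alpha(b)$, whose derivative at $b_*$ is $D$. This root satisfies the rank condition, so it is unique by Theorem 3.1(2). The delta method gives the limit law. ∎

## Appendix: Results used in the proofs

Let $L_1,\dots,L_n$ be subspaces of a finite-dimensional real vector space, and put $L_S=\sum_{i\in S}L_i$.

**(A1)** Generic vectors $x_i\in L_i$ span a space of dimension $\min_S\{\dim L_S+n-|S|\}$. See Rado (1942), Lovász (1977), and Raz and Wigderson (2019, Theorem 1.7).

**(A2)** If all $L_i$ are nonzero and $H$ is a generic hyperplane through the origin, then

$$\dim\sum_i(L_i\cap H)=\min_{\Pi}\sum_{S\in\Pi}(\dim L_S-1),$$

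where $\Pi$ ranges over the partitions of $\{1,\dots,n\}$. See Lovász (1977), and Raz and Wigderson (2019, Theorem 5.2 and Section 7).

**(A3)** If a real square matrix $M$ has nonzero leading principal minors, there is a real diagonal $D$ such that all eigenvalues of $DM$ are real and positive (Fisher and Fuller, 1958).

**(A4)** Consider $\sum_\ell n_\ell$ multihomogeneous equations on $\prod_\ell\mathbb P^{n_\ell}(\mathbb C)$, where equation $f$ has degree $d_{f\ell}$ in factor $\ell$. The number of isolated roots is at most the coefficient of $\prod_\ell t_\ell^{n_\ell}$ in $\prod_f\sum_\ell d_{f\ell}t_\ell$ (Morgan and Sommese, 1987).
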